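# Age-of-Information for Partial Offloading under Arbitrarily Varying Rates: Order-Optimal Competitive Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** The age-of-information (AoI) of computation-intensive messages depends on where they are processed, and the best place can change while a message is in progress. We study $N$ source–destination pairs that share $M$ edge servers, with no statistical assumption on link or processor rates. Each user has a fixed sequential task, which can be run locally or handed to a server at one of several cuts. These options may be tried simultaneously, and energy is not charged. An online policy sees the current rates and is compared with the best schedule that knows the future. Let $\kappa$ be the number of factor-two scales taken by the data size, at or below the input size, in the first half of a task. We prove that the optimal competitive ratio for weighted average AoI, in the worst case over users and tasks, lies between $M\kappa/3$ and $46M\kappa$. This holds for both deterministic and randomized policies, and a zero-wait policy achieves the upper bound for every $N$. For one pair with a dedicated link and server, zero-wait is 6-competitive for every task, and 3-competitive for tasks that cannot be split. The constant 3 is optimal among deterministic policies when the remote route may have arbitrarily many stages.

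## I. Introduction

A camera frame is of no use to a controller until it has been processed. Its freshness, measured by age-of-information (AoI) [2], therefore depends on computing as well as on transmission. Mobile edge computing (MEC) offers three ways to do the computing: on the device, on a server, or first on the device and then on a server. The last is attractive for layered tasks such as neural networks, whose intermediate data can be much smaller than the input [3]. Kuang, Gong, Chen and Ma [1] compared the first two ways for one user with exponential service times. They left partial computing and multiple source–destination pairs as open directions.

Both directions have since been studied under statistical models. Ref. [4] derived the average AoI of partial computing with a fixed split. Queue management and message generation in a two-node tandem were treated in [5], [6], and multi-user systems in [7], [8]. For transmission alone, weighting links by squared age gives a factor-4 guarantee under i.i.d. channels [9]. Guarantees without statistical assumptions have been obtained for a single hop. With one-slot packets and adversarial channels, the max-age policy is $O(N^2)$-competitive [10]. When the current channel state is known, ratios 2 and 8/3 hold for two and three users [11]. A constant ratio for one source with arbitrary arrivals and packet sizes is given in [12].

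These results leave open how well offloading can be decided when future rates are unpredictable. The difficulty is that work may be wasted. A link may fade halfway through an upload, or the chosen server may slow down. Meanwhile the device may reach a smaller intermediate result, which makes the half-finished upload obsolete.

In this paper, we determine the cost of not knowing the future, up to an absolute constant, for fixed sequential tasks. The worst-case optimal competitive ratio is $\Theta(M\kappa)$, with or without randomization, and the upper bound does not depend on the number of users. The task models of [1] and [4] have $\kappa=1$, so a constant ratio is achieved with one server. Partial computing also costs only a constant for one pair with dedicated resources. When links compete for the channel, however, tasks that compress their data by a factor $\Lambda$ can force a ratio of order $M\log\Lambda$. Finally, for unsplittable tasks on dedicated routes of arbitrary length, the optimal deterministic ratio is exactly 3.

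## II. Model and Formulation

### A. Local, remote and partial computing model

User $i\in\{1,\dots,N\}$ has a local processor, a destination, a weight $w_i>0$, and a link $(i,m)$ to each server $m\in\{1,\dots,M\}$. It may generate a message at any time. Each of its messages needs $c_i$ CPU cycles, executed in a fixed order. There is a finite set of *cuts* $Z_i\subset[0,c_i)$ containing 0. After $z\in Z_i$ cycles, the state of the computation occupies $l_i(z)>0$ bits.

An *attempt* at cut $z$ to server $m$ may start once the message has received $z$ local cycles. It consists of sending $l_i(z)$ bits on link $(i,m)$ and then receiving $c_i-z$ cycles from server $m$. A message is *delivered* when it has received $c_i$ local cycles or when one of its attempts finishes. As in [1], forwarding the result takes no time.

A policy may hold any number of messages, and may interrupt, resume or drop them. It may make several attempts for one message while local computing continues. Different attempts do not share bits or server cycles.

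Call a cut *early* if $z<c_i/2$. The *scale* of an early cut with $l_i(z)\le l_i(0)$ is $\lfloor\log_2(l_i(0)/l_i(z))\rfloor$. Let $\kappa$ be the largest number of distinct scales in any user's task. We note three cases.

- A *binary* task has $Z_i=\{0\}$. This is the pair $(l,c)$ of [1], and $\kappa=1$.
- The linear model of [4] has $l_i(z)=(1-z/c_i)\,l_i(0)$. Again $\kappa=1$, however many cuts there are.
- If $l_i(z)\ge l_i(0)/\Lambda$ for all $i$ and $z$, then $\kappa\le1+\log_2\Lambda$.

### B. Unified model of the environment

At time $t$, the local processor of user $i$ has rate $f_i(t)\ge0$. The link rates $R_{im}$ and server rates $F_{im}$ are chosen jointly from a nonempty compact region $\mathcal C(t)\subset\mathbb R_+^{2NM}$. Each rate may be divided among the messages and attempts of its user, or left unused.

An *environment* is any choice of $f_i(\cdot)$ and $\mathcal C(\cdot)$ that is right-continuous and piecewise constant, with finitely many changes in bounded time. This covers fading, interference, mobility and background load. In a *time-division* environment, each link has a peak rate, and the links take fractions of one channel that sum to at most one.

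Let $u_i(t)$ be the latest generation time among the messages of user $i$ delivered by time $t$, or 0 if there are none. Define

$$
\Delta_i(t)=t-u_i(t),\qquad A(T)=\sum_{i=1}^N w_i\int_0^T\Delta_i(t)\,dt. \tag{1}
$$

Thus $A(T)/T$ is the weighted average AoI. Let $A^*(T)$ be the infimum of (1) over *offline* schedules, which know the whole environment.

An *online* policy knows the tasks and weights, and at time $t$ it knows the environment on $[0,t]$. It is *$\rho$-competitive* if there is a constant $B$ such that

$$
E[A(T)]\le\rho A^*(T)+B \tag{2}
$$

for every environment and every $T$. The expectation is over the policy's own randomization, on which the environment does not depend.

## III. Competitive Ratio of the Average AoI

We first state the policy and the main result. We then prove the two bounds and return to the single pair of [1].

### A. Main Result

For each scale of a task, *retain* its earliest cut. There are at most $\kappa$ retained cuts, and 0 is one of them. For every early cut $z$, some retained cut $z'$ satisfies

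$$
z'\le z,\qquad l_i(z')\le2\,l_i(z). \tag{3}
$$

The *zero-wait max-weight policy* has three rules.

1. Each user generates a message at time 0 and whenever its previous message is delivered. Unfinished work on the previous message is dropped. The local processor always works on the current message at full rate.
2. Each link $(i,m)$ sends the data of the smallest-sized retained cut reached so far, and restarts when a smaller one is reached. Once an upload completes, that link stops and server $m$ continues the computation.
3. Put $\alpha_{im}(t)=2/l_i(z)$ while link $(i,m)$ is sending cut $z$, and $\beta_{im}(t)=1/c_i$ once its upload is complete. Both are zero otherwise. Choose the point of $\mathcal C(t)$ that maximizes

$$
\sum_i w_i\Delta_i(t)^2\sum_m\big(\alpha_{im}(t)R_{im}+\beta_{im}(t)F_{im}\big). \tag{4}
$$

Ties are broken lexicographically. Rates are bounded on $[0,T]$, so only finitely many cuts, upload completions and deliveries occur there. Between these events the coefficients in (4) are known continuous functions of time. Hence the policy is well defined.

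**Theorem 1.** *For all $N$, $M$, weights and tasks, in every environment and for every $T$, the zero-wait max-weight policy satisfies*

$$
A(T)\le(16M\kappa+8M+22)\,A^*(T). \tag{5}
$$

**Theorem 2.** *For all $M,\kappa\ge1$ there is a task with $\kappa$ scales and smallest cut size $5^{1-\kappa}l(0)$ such that the following hold when all users have this task and unit weight.*

*(a) For some $N$, every $\rho$-competitive policy, even a randomized one, has $\rho\ge M\kappa/3$. Convex regions $\mathcal C(t)$ suffice.*

*(b) Suppose a deterministic policy is $\rho$-competitive in time-division environments. If $N=1$ and $M\ge2$, then $\rho\ge\lfloor M/2\rfloor\kappa+1$. If $M=1$, then $\rho\ge\min\{N,\kappa\}/3$.*

Part (a) uses a very large number of users and general interference. Part (b) shows that neither is needed against deterministic policies.

**Corollary 1.** *Take the worst case over $N$, the weights, and tasks with at most $\kappa$ scales. The optimal competitive ratio, deterministic or randomized, lies between $M\kappa/3$ and $46M\kappa$. Over tasks with $l_i(z)\ge l_i(0)/\Lambda$ for all cuts, it is $\Theta(M(1+\log\Lambda))$.*

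The last lower bound is Theorem 2(a) with $\kappa=1+\lfloor\log_5\Lambda\rfloor$.

The policy differs from remote computing in [1], where a new message is generated as soon as the link is free. Here it is generated only after delivery, so no backlog of old messages forms. Squared-age weights appear in [9], [13]. The final step of the proof of Theorem 1 follows the self-bounding argument for greedy load balancing [14]. The lower bounds exploit the fact that an incomplete upload is worthless, as in online set packing [15].

### B. Calculation of the Upper Bound

Fix the environment, $T$, and any offline schedule. In this subsection a star marks the quantities of that schedule. We omit the user index where possible.

The policy's generation times divide $[0,T)$ into *rounds* $[s_r,s_{r+1})$, the last of which may be unfinished. Let $Y_r$ be the length of round $r$, and put $Y_0=0$. During round $r$ the age rises from $Y_{r-1}$ to $H_r=Y_{r-1}+Y_r$. Therefore

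$$
\int_0^T\Delta\,dt=\sum_r\Big(Y_{r-1}Y_r+\tfrac12Y_r^2\Big), \tag{6}
$$

which gives

$$
\sum_rY_{r-1}^2\le2\int_0^T\Delta\,dt,\qquad \sum_rH_r^2\le4\int_0^T\Delta\,dt. \tag{7}
$$

Call an offline message *internal* if it is generated and delivered within one round. We charge for service at prices set by the online policy: $2/c$ per local cycle, $\alpha_m(t)$ per bit on link $m$, and $\beta_m(t)$ per cycle of server $m$.

**Lemma 1.** *In each round, the policy is charged at most $2M\kappa+M$ for links and servers. The offline schedule is charged at most 2 for local cycles.*

*Proof.* Each link works on each retained cut at most once, at a charge of at most 2. Each server supplies at most $c$ cycles, at a charge of at most 1. The policy's message takes every available local cycle, so at most $c$ local cycles are available during the round. ∎

**Lemma 2.** *Every internal message is charged at least 1 between its generation and its delivery.*

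*Proof.* This is immediate if it receives at least $c/2$ local cycles. Otherwise it is delivered by an attempt at an early cut $z$ to some server $m$. Let that upload start at $t_1$ and end at $t_2$. The policy's message was generated no later and receives the full local rate, so it has also reached $z$ by time $t_1$.

Suppose the policy's upload to $m$ is complete by $t_2$. Then $\beta_m=1/c$ while the internal message is on the server, and the charge is at least $2z/c+(c-z)/c\ge1$.

Suppose it is not. By (3), link $m$ is sending a cut of size at most $2l(z)$ throughout $[t_1,t_2]$. Thus $\alpha_m\ge1/l(z)$ there, and the $l(z)$ bits of the internal message cost at least 1. ∎

*Proof of Theorem 1.* For an internal message $j$ generated at time $g_j$, put $d_j=\Delta(g_j)$. If it belongs to round $r$, then $d_j\le\Delta(t)\le H_r$ throughout its lifetime. Let $q=2M\kappa+M+2$. We obtain

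$$
\begin{aligned}
\sum_iw_i\sum_jd_{ij}^2
&\le2\sum_iw_i\sum_rH_{ir}^2+\int_0^T\sum_iw_i\Delta_i^2\sum_m(\alpha_{im}R^*_{im}+\beta_{im}F^*_{im})\,dt\\
&\le2\sum_iw_i\sum_rH_{ir}^2+\int_0^T\sum_iw_i\Delta_i^2\sum_m(\alpha_{im}R_{im}+\beta_{im}F_{im})\,dt\\
&\le q\sum_iw_i\sum_rH_{ir}^2\;\le\;4qA.
\end{aligned}\tag{8}
$$

The first line uses Lemma 2 and the second part of Lemma 1. The second line holds because the policy maximizes (4) at every instant. The third uses the first part of Lemma 1, followed by (7).

Next we compare the two age curves. For $t$ in round $r$, let $g(t)$ be the maximum of $s_r$ and the generation times of the round's internal messages delivered by $t$. Then $u^*(t)\le g(t)\le t$. Divide each round into the maximal intervals $I$ on which $g$ is constant, and write $d_I=\Delta(g)$. On $I$ we have $\Delta(t)=d_I+t-g$ and $\Delta^*(t)\ge t-g$. Hence

$$
\int_I\Delta\,dt\le d_I|I|+\int_I\Delta^*dt,\qquad \int_I\Delta^*dt\ge\frac{|I|^2}{2}. \tag{9}
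$$

The first interval of round $r$ has $d_I=Y_{r-1}$. The others have $d_I=d_j$ for distinct internal messages $j$. By (7) and (8),

$$
\sum_iw_i\sum_Id_I^2\le(4q+2)A.
$$

For any $\lambda>0$ we have $d_I|I|\le d_I^2/(2\lambda)+\lambda|I|^2/2$. Summing (9) therefore gives

$$
A\le(1+\lambda)A^*+\frac{4q+2}{2\lambda}A.
$$

With $\lambda=4q+2$ this becomes $A\le(8q+6)A^*$. Taking the infimum over offline schedules proves (5). ∎

### C. Calculation of the Lower Bound

The task has cuts $z_0,\dots,z_{\kappa-1}$, where

$$
z_k=(M+1)^k-1,\qquad l(z_k)=5^{-k},\qquad c=2z_\kappa. \tag{10}
$$

All cuts are early and their scales are distinct.

**Lemma 3.** *Suppose that from time $s$ a user passes through consecutive periods called levels $0,1,\dots$, going no further than level $\kappa-1$. At level $k$, suppose at most $Mz_k$ local cycles are available to it, and each of its links carries at most $\frac34\,5^{-k}$ bits. Then no message generated at or after $s$ is delivered during these levels.*

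*Proof.* We have $M(z_0+\dots+z_k)<z_{k+1}$. So the message cannot finish locally, and cannot reach cut $z_k$ before level $k$. From level $k$ on, any one link carries at most

$$
\tfrac34\sum_{h\ge k}5^{-h}=\tfrac{15}{16}\,5^{-k}<l(z_k)
$$

bits. Hence no upload completes. ∎

In the environments below, all rates vanish outside *bursts* $[j,j+\varepsilon)$, $j=0,1,\dots$. A burst consists of a bounded number of short slots. To *offer* an amount of service means to make it available in one slot, with all unmentioned rates zero. To *reset* a user means to offer it $c$ local cycles, which lets the offline schedule deliver a fresh message. In each case we let $T\to\infty$, which removes $B$ from (2), and then let $\varepsilon\to0$.

*Proof of Theorem 2(a).* We draw the environment at random, independently of the policy, and average (2) over it.

*Construction.* Let $Q=M\kappa$ and $L=25Q(Q+1)$. The users are the pairs $(v,b)\in\mathbb F_2^L\times\mathbb F_2$ with $v\ne0$. The channel has one *mode* for each $a\in\mathbb F_2^L$, and mode $a$ *serves* the users with $a\cdot v=b$.

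Time is divided into epochs of $Q+1$ bursts. The first burst resets all users. The others correspond to the pairs $(k,m)$ of a level and a server, in nondecreasing order of $k$. For each of these bursts, independently, let $\Omega_1$ be the set of all modes and let $\Omega_{h+1}$ be a uniformly random half of $\Omega_h$. Then $\Omega_{L+1}=\{a^*\}$, with $a^*$ uniform. Burst $(k,m)$ has three steps.

1. Each user is offered $z_k$ local cycles.
2. In slots $h=1,\dots,L$, the region is the convex hull of the modes in $\Omega_h$. Used for a whole slot, a mode sends $5^{-k}/L$ bits to server $m$ for every user that it serves.
3. Server $m$ offers $c$ cycles to each user.

*Offline age.* The offline schedule uses $a^*$ in all $L$ slots, and so delivers a fresh message for every user served by $a^*$. Each user thus receives a delivery with probability at least $1/2$ in each burst, independently across bursts. Its expected average age is at most $3/2+\varepsilon$.

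*Online age.* The policy's average choice in slot $h$ is a mixture $p_h$ of the modes in $\Omega_h$, chosen without knowledge of the later halvings. For $h\le h'$,

$$
E\Big[\sum_ap_h(a)p_{h'}(a)\Big]\le E[p_h(\Omega_{h'})]=2^{-(h'-h)}.
$$

Consequently $p=L^{-1}\sum_hp_h$ satisfies

$$
E\Big[\sum_ap(a)^2\Big]\le\frac1{L^2}\sum_{h,h'}2^{-|h-h'|}\le\frac3L. \tag{11}
$$

User $(v,b)$ sends at most $5^{-k}X(v,b)$ bits in this burst, where

$$
X(v,b)=\sum_ap(a)\,\mathbf 1\{a\cdot v=b\}.
$$

Call the user *lucky* if $X(v,b)>3/4$. For $(v,b)$ uniform on all of $\mathbb F_2^L\times\mathbb F_2$, the indicators above have mean $1/2$ and are pairwise independent. So for fixed $p$, the variable $X$ has mean $1/2$ and variance $\frac14\sum_ap(a)^2$. By Chebyshev's inequality and (11), the expected fraction of lucky pairs is at most $12/L$. Removing the two pairs with $v=0$ at most doubles this bound.

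Hence the expected fraction of users that are never lucky in an epoch is at least $1-24Q/L$, which exceeds $Q/(Q+1)$. By Lemma 3, such a user delivers nothing generated after the epoch's reset until the epoch ends. Its average age over the epoch is at least $(Q+1)/2-\varepsilon$. Therefore

$$
\rho\ge\frac{Q}{Q+1}\cdot\frac{(Q+1)/2}{3/2}=\frac Q3.
$$

∎

*Proof of Theorem 2(b).* The policy is deterministic, so we may build the environment slot by slot in response to it.

A *duel* between two links runs as follows. Each user involved is first offered $z_k$ local cycles, where $k$ is its current level. In the next slot both links share the channel, each with a peak rate that would carry $\frac12 5^{-k}$ bits in the slot. At least one link gets at most half of this slot from the policy. Call one such link the *winner*. In the following slot only the winner is available, at the same peak rate. Finally, its server offers its user $c$ cycles.

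The policy sends at most $\frac34 5^{-k}$ bits on either link. The offline schedule gives both slots to the winner and delivers a fresh message.

*Case $N=1$, $M\ge2$.* Form $\lfloor M/2\rfloor$ disjoint pairs of links. An epoch consists of a reset burst followed by one burst for each level and pair, in order of level. Each of these bursts contains one duel. By Lemma 3, the policy's average age is at least $(\lfloor M/2\rfloor\kappa+1)/2-\varepsilon$. The offline average age is at most $1/2+\varepsilon$, and the claim follows.

*Case $M=1$.* All users start at level 0. In each burst, hold duels between users that have not yet won in that burst until only one such user remains, and reset that user. After a duel, both users move up one level. A user that reaches level $\kappa$ is reset at once. Every reset returns the user to level 0.

The offline schedule delivers a fresh message for every user in every burst, so $A^*(T)\le NT(1/2+\varepsilon)$ for integer $T$. Let $\nu_i$ count the resets of user $i$. There are $N-1$ duels per burst, so $\sum_i\nu_i\le T(2N/\kappa+1)$. By Lemma 3, the policy's age is at least the time since the user's latest reset began (or since 0), minus $\varepsilon$. Applying the Cauchy–Schwarz inequality twice,

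$$
A(T)+\varepsilon NT\ge\sum_i\frac{T^2}{2(\nu_i+1)}\ge\frac{N^2T^2}{2\big(T(2N/\kappa+1)+N\big)}.
$$

Thus $\rho\ge N\kappa/(2N+\kappa)\ge\min\{N,\kappa\}/3$. ∎

### D. Back to the Computing Models

Consider one user and one server with *dedicated* rates, meaning that $\mathcal C(t)$ is a single point $(R(t),F(t))$. This is the system of [1] with fixed workloads and arbitrary rates.

No allocation is needed now. The *zero-wait policy* follows rule 1, and starts uploading cut 0 as soon as a message is generated. It restarts the upload whenever it reaches a cut whose size is below the number of bits still to be sent. When the upload completes, the server continues at full rate.

**Theorem 3.** *For one pair with dedicated rates, the zero-wait policy satisfies $A(T)\le6A^*(T)$ for every task, and $A(T)\le3A^*(T)$ for a binary task.*

*Proof.* Take $w_1=1$, and fix an offline schedule. Suppose each round has at most $\nu$ internal messages. Then it has at most $\nu+1$ intervals $I$, so (6) and (9) give

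$$
A\le\frac32\sum_rY_r^2,\qquad A^*\ge\frac1{2(\nu+1)}\sum_rY_r^2. \tag{12}
$$

No internal message finishes locally, because the policy's message would have finished no later. Let the internal messages of one round be delivered through cuts $\zeta_1,\dots,\zeta_n$, with $n\ge1$. When the upload at $\zeta_j$ starts, the policy has reached that cut and has at most $l(\zeta_j)$ bits left to send. Its upload therefore ends no later than any of theirs.

The policy's message is still undelivered when the last internal message is delivered. Counting local cycles and server cycles gives

$$
\sum_j\zeta_j<c,\qquad\sum_j(c-\zeta_j)<c.
$$

Adding these shows that $n<2$. For a binary task $\zeta_j=0$, and the second inequality is impossible. So (12) applies with $\nu=1$ in general and with $\nu=0$ for binary tasks. ∎

The factor 3 in (12) is closely related to the "123 theorem" of Alon and Yuster [16]. Theorem 3 also contrasts with [17], where zero-wait can be far from optimal. There each message brings its own random service time. Here the workload is fixed, and the variation comes from the resources.

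Now let the remote route of a binary task be a tandem of any number of transmission or computing stages. Each stage has a fixed workload and its own dedicated rate. The zero-wait policy runs its message locally and along the route, at full rate.

**Theorem 4.** *On every such route, the zero-wait policy satisfies $A(T)\le3A^*(T)$. For every $\rho<3$ there is a route on which no deterministic online policy is $\rho$-competitive.*

*Proof.* By induction over the stages, the policy's message completes each stage no later than any offline message generated in the same round. There are no internal messages, and (12) gives the upper bound.

*Construction.* Take an integer $K\ge2$, put $n=K^2$, and use $n+1$ stages of workload 1. The local rate is zero. To *open* a sequence of stages means to offer one unit to each in turn. An epoch consists of bursts $0,\dots,n-1$, and we measure time from its start. The bursts after burst 0 are grouped into *phases*. We maintain two times $\sigma\le\theta$.

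Burst 0 opens stages $1,\dots,n+1$ and then opens stage 1 again. Set $\sigma=\theta=\varepsilon$. Burst $j\ge1$ offers $1/2$ to stage $j+1$, opens stages $1,\dots,j$, and offers a second $1/2$ to stage $j+1$. There are then two cases.

- If the policy spent all of the second half on one message generated after $\theta$, we say that it *switched*. The phase ends.
- Otherwise, offer a third $1/2$ to stage $j+1$. If this is the $K$-th burst of the phase, the phase ends and we set $\sigma\leftarrow\theta$.

When a phase ends, open stages $j+2,\dots,n+1$, then open stages $1,\dots,j+1$, and set $\theta\leftarrow j+\varepsilon$.

*Online age.* We claim that the following hold for the policy between bursts $j-1$ and $j$, for $1\le j\le n$.

(i) No message generated after $\sigma$ has been served at a stage beyond $j$.

(ii) No message generated after $\theta$ has completed stage $j$.

Both hold for $j=1$. By (ii), a message generated after $\theta$ cannot use the first half in burst $j$.

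If the policy switches, every message generated after $\sigma$ has received at most $1/2$ at stage $j+1$ when the later stages are opened. So (i) persists. If it does not switch, no message generated after $\theta$ completes stage $j+1$ from the three halves. So (ii) persists, and (i) persists with the updated $\sigma$ if the phase ends. Whenever $\theta$ is updated, (ii) holds because later messages have had no service. This proves the claim.

By (i), $\Delta(t)\ge t-\sigma$, where each update of $\sigma$ is dated at the start of its burst. These updates are at least $K$ apart, and each leaves $t-\sigma=K-\varepsilon$. Divide the epoch at the updates. On an interior piece of length $x\ge K$, the integral of $\Delta+\varepsilon$ is at least $Kx+x^2/2\ge3Kx/2$. On the first and last pieces it is at least $x^2/2\ge3Kx/2-9K^2/8$. Since the epoch has length $K^2$, the policy's average age is at least

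$$
\tfrac32K-\tfrac94-\varepsilon.
$$

*Offline age.* Before burst $j$, the offline schedule holds a message generated in burst $j-1$ that has completed stage $j$. If the policy is going to switch, the schedule gives this message the first two halves and delivers it. Otherwise it takes a fresh message through stages $1,\dots,j$, gives it the second and third halves, and delivers it if the phase ends. When a phase ends, the final opening of stages $1,\dots,j+1$ supplies the next held message.

Its age is therefore at most $1+\varepsilon$ after burst 0 and after every burst that ends a phase. Such bursts are at most $K$ apart, so its average age is at most $K/2+1+\varepsilon$. The ratio of the two bounds tends to 3 as $K\to\infty$. ∎

## IV. Numerical Analysis

The following values are calculated directly from the model, without simulation.

### A. Binary task

Use parameter values from [1]: $l=1$ Mbit, $c=3500$ Megacycles, $f=1$ GHz and $F=9$ GHz. Let the link alternate between $P$ seconds at 0.5 Mbit/s and $P$ seconds of outage. A message needs 3.5 s locally, and about 2.39 s remotely while the link is up.

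| Scheme | Average AoI for large $P$ |
|---|---|
| Local computing only, zero-wait | 5.25 s |
| Remote computing only, any policy | at least $P/4$ |
| Policy of Theorem 3 | 4.42 s |
| Any offline schedule | at least 2.94 s |

Here the limiting ratio is at most 1.5. The worst case arises with bursty rates. Suppose the link is down and the local processor offers exactly $c$ cycles in one short burst per second. The zero-wait age then runs from 1 to 2, while the offline age runs from about 0 to 1. So the constant 3 for this policy is already tight with one processor.

### B. Layered task

Suppose the early cuts have sizes $1,\ 3,\ 0.4,\ 0.3,\ 0.1$ Mbit, in that order. The retained cuts have sizes $1$, $0.4$ and $0.1$ Mbit, so $\kappa=3$. With one server, Theorem 1 gives a ratio of at most 78 for any number of users. With time division and a separate server whose cycles can be divided freely, (4) reduces to two index rules. The channel goes to the uploading user with the largest product of peak rate and $w_i\Delta_i^2/l_i(z)$. The server goes to the waiting user with the largest $w_i\Delta_i^2/c_i$.

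## V. Conclusions

For fixed sequential tasks under arbitrary rates, the worst-case optimal competitive ratio for average AoI is $\Theta(M\kappa)$, and randomization does not change this order. For one pair with dedicated rates, zero-wait is within a factor 6 of the offline optimum for every task. For binary tasks the factor is 3, and no deterministic policy improves on it over routes of arbitrary length.

The constants in Corollary 1 remain far apart. The randomized ratio under time division is open, as is the ratio for one server with far fewer than $\kappa$ users. Energy costs, workloads that vary between messages, and tasks handed over more than once are outside the present model.
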